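# Adaptive Density Estimation without Loss at Almost Every Point, and the Exact Size of the Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—At a given point, a density of unknown Hölder regularity $\beta$ is estimated with quadratic risk of order $(\log n/n)^{2\beta/(2\beta+1)}$, and the logarithm is known to be necessary. We fix the density and ask at which points a loss really occurs. We build an estimator which reaches the minimax rate, with no loss at all, at almost every point. Outside a set of Hausdorff dimension $1/2$, it pays at most $\log\log n$ in place of $\log n$. Conversely, any adaptive estimator pays $\log n$ on a set of dimension at least $1/2$ for some density, and $\log\log n$ on a set of dimension $1$ for some density. These facts come from matching upper and lower bounds for the price of adaptation outside a set of prescribed measure. The results extend to the density of regression errors.

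Key words: density estimation, regression error, pointwise adaptivity, Hausdorff dimension, moment matching.

Mathematics Subject Classification: 62G07, 62G08, 62C20, 28A78.

## 1. INTRODUCTION

Let $(X_i,Y_i)$ be independent observations from the model
$$Y_i=b(X_i)+\epsilon_i, \tag{1}$$
in which the errors are centered, independent of the design, and have density $f$. We study the quadratic risk of an estimator of $f(x)$ as a function of the point $x$. The case where $b$ is known is ordinary density estimation.

Plancade [20] estimates $f(x_0)$ by pointwise model selection on the residuals. If $f$ has regularity $\beta$ and $b$ is smooth enough, the risk has order $(\log n/n)^{2\beta/(2\beta+1)}$, whereas the minimax rate is $n^{-2\beta/(2\beta+1)}$. Comment 3 of that paper explains the logarithm by the lower bounds for pointwise adaptation (see Lepski [17], Brown and Low [3], Lepski and Spokoiny [19], Butucea [4]). In those bounds the point is chosen first and the unfavourable density afterwards. In [20], however, regularity is assumed everywhere, and the simulations evaluate the estimator along a whole interval. This suggests reversing the order: once the density is fixed, at how many points does adaptation have a price, and what is that price?

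Say that an estimator pays the price $\ell_n$ at $x$ if its risk there has order $(\ell_n/n)^{2\beta/(2\beta+1)}$. Let $I$ be an interval which contains $K$ optimal bandwidths, where $K$ is at least a small power of $n$, and allow a fraction $q$ of $I$ to be set aside. We determine the optimal price on the rest of $I$, up to constants, for all $q$. Its main regimes are as follows.

| Fraction set aside | Price |
|---|---|
| $q\ge\exp(-\log n/\log\log n)$ | $1$ |
| $q=K^{-\rho}$, $0<\rho<1/2$ | $\log\log n$ |
| $q=K^{-1/2}$ | $\sqrt{\log n}$ |
| $q=K^{-\rho}$, $1/2<\rho\le1$ | $\log n$ |

One estimator reaches all these prices simultaneously. For a fixed density, it pays nothing at almost every point, and at most $\log\log n$ outside a set of dimension $1/2$. We prove that the dimension $1/2$ and the iterated logarithm are both optimal.

The closest earlier results concern averaged risks. Adaptation is free for the integrated risk; for regression errors see Efromovich [12]. Block thresholding combines this property with the logarithmic rate at every point (Cai [5]). Cai and Low [6] find how large a neighborhood must be for adaptation to be free on average over it, and Cai *et al.* [8] study trade-offs between global and local risks. By Markov's inequality, a bound on the average controls the normalized risk by $1/q$ outside a fraction $q$ of the points. This gives no improvement on the logarithm when $q\le1/\log n$, and it does not make the normalized risk bounded at any fixed point. Setting aside a small fraction of the points has been used for confidence bands by Cai *et al.* [7].

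Section 2 fixes the notation. Section 3 describes the estimator and states the results for direct observations, and Section 4 treats model (1). The upper bounds are proved in Section 5, the lower bounds in Section 6, and the result on regression errors in Section 7. The deviation inequalities are recalled in Section 8.

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

We write $|E|$ for Lebesgue measure (or cardinality, for a set of indices) and $\dim E$ for Hausdorff dimension. Dyadic intervals are closed. Estimators are jointly measurable in the data and in $x$. For an estimator $\tilde g_n$ based on $n$ observations from $g$, let
$$R_n(\tilde g,g,x)=\mathbb E_g[(\tilde g_n-g)^2(x)].$$
We also set
$$v_n(\beta,\ell)=(\ell/n)^{2\beta/(2\beta+1)},\qquad N=n^{1/(2\beta+1)},\qquad s=\sqrt{\log n}.$$
A *cell* is a dyadic interval of length $2^{-\lfloor\log_2N\rfloor}$. The positive constants $c,C$ may change from line to line.

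### 2.2. Spaces of Functions

Let $p$ be the largest integer less than $\beta$. The class $\mathcal H(\beta,L)$ consists of the densities $g$ on $\mathbb R$ such that $\|g\|_\infty\le L$ and
$$|g^{(p)}(x)-g^{(p)}(y)|\le L|x-y|^{\beta-p}\quad\text{for all }x,y.\tag{2}$$
For an interval $I$, the larger class $\mathcal H_I(\beta,L)$ requires (2) only on $5I$, the interval with the same center and five times the length.

### 2.3. Wavelets

Fix an integer $r\ge1$. Let $\varphi,\psi$ be continuous Daubechies father and mother wavelets [10], supported in $[-A,A]$ with $A$ an integer, and such that $\psi$ is orthogonal to polynomials of degree at most $r$. Put $\varphi_k=\varphi(\cdot-k)$, $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ and $c_\psi=2A\|\psi\|_\infty^2\ge1$.

The wavelet series of a bounded function converges at its continuity points. If $\beta\le r$ and (2) holds on $2^{-j}[k-A,k+A]$, Taylor's formula gives
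$$\Big|\int g\psi_{j,k}\Big|\le CL2^{-j(\beta+1/2)}.\tag{3}$$

### 2.4. The Price Function

Fix $\kappa>0$. We work under the following assumption.

$\mathbf{H_{win}}$: $I\subset[0,1]$ is a dyadic interval, $K=|I|N\ge n^\kappa$, and $1/K\le q\le1/2$.

Let $u=\log(1/q)$ and $w=\log(Kq^2)$. Define
$$\Lambda=\Lambda_n(K,q)=\begin{cases}1+\dfrac{u\,\log(e+w/s)}{s+w},&w\ge0,\\[2mm] s+|w|,&w<0.\end{cases}\tag{4}$$
The table in Section 1 lists the order of $\Lambda$. We shall use the elementary bounds
$$\kappa s^2\le w+2u\le s^2,\qquad \max(u,|w|)\le s^2,\qquad \Lambda\le\min\{2\log n,\ C(1+u)\}.\tag{5}$$

## 3. DENSITY ESTIMATION OUTSIDE AN EXCEPTIONAL SET

### 3.1. Framework and Outline

Let $V_1,\dots,V_n$ be i.i.d. with density $g$, to be estimated on $[0,1]$. Measure the wavelet coefficients in units of the noise level. The usual threshold $\sqrt{\log n}$ is needed because all the coefficients of a level might be extremely small. If we can certify that some nearby coefficient has size at least $a$, the regularity of $g$ is limited, and a threshold of order $\sqrt{\log(1/a)}$ is safe. We obtain such certificates by estimating high moments of the coefficients. This is possible even when no individual coefficient can be detected.

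### 3.2. Construction of the Estimator

The estimator depends on a window length $\delta\in\{1,1/2,1/4,\dots\}$. Let $m=n/2$. Draw a Poisson variable $T$ with mean $m$ and i.i.d. uniform variables $U_i$ on $[0,1]$, independently of each other and of the data. If $T>n$, the estimator is $0$. Otherwise we proceed in three steps. Let $J$ be the largest integer with $2^J\le n/\log^2n$.

**Step 1: noise level.** With $Q$ ranging over the dyadic intervals of length $2^{-J}$ in $[-2A-1,2A+2]$, set
$$\widehat\sigma^2=c_\psi\Big(2+\max_Q\frac{2^J}m\sum_{i\le T}\mathbf 1_Q(V_i)\Big).$$

**Step 2: certificates.** At each level $0\le j\le J$, divide the indices $k\in\mathbb Z$ into consecutive blocks of size $\max(1,\delta2^j)$, one of which starts at $0$. Keep the blocks containing a wavelet which is not identically zero on $[0,1]$. For integers $1\le d\le D$, let
$$Z_{j,k}^{D,d}=\frac D{\sqrt m}\sum_{i\le T}\psi_{j,k}(V_i)\mathbf 1_{\{d-1\le DU_i<d\}},\qquad Z_{j,k}=Z_{j,k}^{1,1}.$$
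An even integer $D$ is *admissible* for a block $G$ if $2\le D\le\log n$ and $(1100\log n/D)^D\le|G|$. For such $D$, put
$$\widehat S_{G,D}=\frac1{|G|}\sum_{k\in G}\prod_{d=1}^DZ_{j,k}^{D,d},\qquad \widehat\tau_{G,D}=\frac{\log^2n}{\sqrt{|G|}}\,(2D\widehat\sigma^2)^{D/2}.$$
If $\max_{k\in G}|Z_{j,k}|\ge8\widehat\sigma s$, set $\widehat a_G=1$. Otherwise, let $\widehat a_G$ be the largest of $1/n$ and of the numbers $\min(1,\widehat S_{G,D}^{1/D})$, where $D$ is admissible and $\widehat S_{G,D}\ge\widehat\tau_{G,D}$.

**Step 3: thresholding.** Let $\lambda_G=\log(1/\widehat a_G)$, $t_G=3\widehat\sigma\sqrt{\lambda_G}$ and $\mathrm{ST}_t(z)=\mathrm{sign}(z)(|z|-t)_+$. The estimator $\widehat g_n^{\,\delta}$ is the truncation to $[0,n]$ of
$$\sum_k\Big(\frac1m\sum_{i\le T}\varphi_k(V_i)\Big)\varphi_k+\frac1{\sqrt m}\sum_{j=0}^J\sum_G\sum_{k\in G}\mathrm{ST}_{t_G}(Z_{j,k})\,\psi_{j,k}.$$

It uses none of $\beta$, $L$, $\kappa$, $q$. By Jensen's inequality, averaging over $T$ and the $U_i$ removes the randomization without increasing the risk.

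### 3.3. Results

**Theorem 3.1.** *Let $0<\beta_0\le r$ and $L,\kappa>0$. There exist $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $\beta\in[\beta_0,r]$. Suppose that $H_{\rm win}$ holds with $|I|=\delta$, and that $g\in\mathcal H_I(\beta,L)$. Then*
$$R_n(\widehat g^{\,\delta},g,x)\le Cv_n(\beta,\log n),\qquad x\in I.\tag{6}$$
*Moreover, there is a union of cells $E\subset I$ with $|E|\le q|I|/\log n$ such that*
$$R_n(\widehat g^{\,\delta},g,x)\le Cv_n\big(\beta,\Lambda_n(K,q)\big),\qquad x\in I\setminus E.\tag{7}$$

Since $\Lambda\le C(1+\log(1/q))$, integrating these quantile bounds, with (6) for $q<1/K$, gives
$$\frac1{|I|}\int_IR_n(\widehat g^{\,\delta},g,x)\,dx\le Cv_n(\beta,1).\tag{8}$$
Thus the estimator is adaptive on average over $I$. No estimator with this property has a price of smaller order.

**Theorem 3.2.** *Let $0<\beta_0\le\beta_1$ and $L,\kappa,\Delta,C^*>0$. There exist $c,C,n_0$ such that the following holds for $n\ge n_0$ and $\beta\in[\beta_0,\beta_1]$. Suppose that $H_{\rm win}$ holds and $\Lambda_n(K,q)\ge C$. Let $\tilde g_n$ be any estimator such that*
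$$\sup_{g\in\mathcal H(\beta',L)}\frac1{|I|}\int_IR_n(\tilde g,g,x)\,dx\le C^*v_n(\beta',1)\quad\text{for all }\beta'\in[\beta,\beta+\Delta].\tag{9}$$
*Then, for some $g\in\mathcal H(\beta,L)$,*
$$\big|\{x\in I:\ R_n(\tilde g,g,x)\ge c\,v_n(\beta,\Lambda_n(K,q))\}\big|\ge q|I|.$$

**Comment 1.** A condition such as (9) is needed, because an estimator tuned to $\beta$ pays nothing on $\mathcal H(\beta,L)$. By (8), our estimator satisfies (9) if $\Delta\le\kappa/4$ and $\beta+\Delta\le r$. When $\Lambda$ is bounded, (7) is already the minimax rate.

We now fix the density and let $n$ grow. Let $n'$ be the largest power of two not exceeding $n$. Define $\widehat g_n$ as $\widehat g_{n'}^{\,\delta}$, computed from the first $n'$ observations, with $\delta=2^{-\lceil\log_2\log n'\rceil}$.

**Theorem 3.3.** *Let $g$ be a bounded density which satisfies (2) on an open interval $O$, for some $L$ and some $\beta\in(0,r]$. Then, for $x\in O\cap[0,1]$:*

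1. *$R_n(\widehat g,g,x)=O(v_n(\beta,\log n))$ at every point;*
2. *$R_n(\widehat g,g,x)=O(v_n(\beta,\log\log n))$ outside a set of dimension at most $1/2$;*
3. *$R_n(\widehat g,g,x)=O(n^{-2\beta/(2\beta+1)})$ almost everywhere.*

**Theorem 3.4.** *Let $(\tilde g_n)$ be any sequence of estimators and let $L>0$.*

(a) *Let $\beta>0$ be a non-integer. Suppose that there is $\gamma>2\beta/(2\beta+1)$ such that $R_n(\tilde g,g,x)=O(n^{-\gamma})$ for almost every $x\in[0,1]$, whenever $g$ is a centered, compactly supported $C^\infty$ density. Then, for some $g\in\mathcal H(\beta,L)$,*
$$\dim\Big\{x\in[0,1]:\ \limsup_n\frac{R_n(\tilde g,g,x)}{v_n(\beta,\log n)}>0\Big\}\ge\frac12.$$

(b) *With no assumption on $(\tilde g_n)$, every nonempty open interval of $(0,\infty)$ contains a $\beta$ such that, for some $g\in\mathcal H(\beta,L)$,*
$$\dim\Big\{x\in[0,1]:\ \limsup_n\frac{R_n(\tilde g,g,x)}{v_n(\beta,\log\log n)}>0\Big\}=1.$$

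**Comment 2.** The assumption in (a) holds for any estimator which reaches, up to logarithms, the pointwise rate of one regularity larger than $\beta$. So the dimension $1/2$ in Theorem 3.3 is optimal. By (b), the iterated logarithm cannot be replaced by a sequence of smaller order, even if exceptional sets of any dimension below $1$ are allowed.

### 3.4. Comparison with Earlier Methods

The selection rules of [4, 17, 20] compare estimates at the point of interest, with logarithmic thresholds. Our threshold is learned from a large block of coefficients. Thresholds which adapt to the sparsity of a level are classical for integrated risks (see Johnstone and Silverman [15]). Here the threshold is driven by a lower confidence bound for the largest coefficient of the block. Step 1 follows [20] in estimating the supremum of the density. We need regularity on an interval, and we claim nothing under regularity at a single point.

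The critical fraction $K^{-1/2}$ is the familiar boundary of sparse detection (Ingster [14], Donoho and Jin [11]). Detection alone does not explain the prices $\log\log n$ and $\sqrt{\log n}$. They arise because a few large coefficients can be imitated by many very small ones, which belong to a slightly smoother density. To show this, we combine the constrained risk argument of [3] with the moment matching method of Lepski *et al.* [18]. That method is also central in testing with a composite null hypothesis (Carpentier and Verzelen [9], Kania *et al.* [16]).

## 4. ERROR DENSITY ESTIMATION

Take $2n$ observations from (1). As in [20], the first half gives an arbitrary estimator $\widehat b$, and the second half gives residuals $Y_i-\widehat b(X_i)$. Let $\widehat f_n^{\,\delta}$ be the estimator of Section 3.2 applied to these residuals. Define $\widehat f_n$ from it in the same way as $\widehat g_n$, using $2n'$ observations. With $P_X$ the law of the design, put
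$$e_n=\mathbb E\big[\|\widehat b-b\|_{L^2(P_X)}^{2\min(\beta,1)}\big].$$

**Theorem 4.1.** *Let $f\in\mathcal H(\beta,L)$, with $n,\beta,I,q$ as in Theorem 3.1. There is a deterministic union of cells $E\subset I$, with $|E|\le q|I|$, such that*
$$\mathbb E[(\widehat f_n^{\,\delta}-f)^2(x)]\le Cv_n\big(\beta,\Lambda_n(K,q)\big)+Ce_n,\qquad x\in I\setminus E.$$
*If $e_n=O(v_n(\beta,1))$, the three conclusions of Theorem 3.3 hold for $\widehat f_n$ on $[0,1]$. The lower bounds of Theorems 3.2 and 3.4 hold for estimators of $f$, even when $b$ is known.*

**Comment 3.** Suppose that $b$ has regularity $\alpha\ge\beta\ge1$. Under the assumptions of [20, Section 4.4], Baraud's estimator [1] gives $e_n=O(n^{-2\alpha/(2\alpha+1)})$. In that setting, the logarithm in Corollary 4.1 of [20] can therefore be removed at almost every point.

## 5. PROOFS OF THE UPPER BOUNDS

### 5.1. Proof of Theorem 3.1

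The proof rests on three claims. Throughout, $n$ is large. Extend $(V_i)$ to an infinite i.i.d. sequence, so that $(V_i,U_i)_{i\le T}$ is a Poisson process with intensity $mg\otimes\mathbf 1_{[0,1]}$. Set
$$\mu_{j,k}=\sqrt m\int g\psi_{j,k},\qquad \mu_G^*=\max_{k\in G}|\mu_{j,k}|,\qquad S_{G,D}=\frac1{|G|}\sum_{k\in G}\mu_{j,k}^D,$$
and $\sigma^2=c_\psi(1+\max_Q2^J\int_Qg)$. Then $1\le\sigma^2\le c_\psi(1+L)$, and $\int\psi_{j,k}^2g\le\sigma^2$ for all indices in use.

**Claim 1.** *There is an event $\Omega$ of probability at least $1-n^{-4}$ on which $T\le n$, $\sigma\le\widehat\sigma\le2\sigma$, and, for every block $G$ and every admissible $D$,*
$$\widehat a_G\le a_G:=\min\{1,\max(1/n,2\mu_G^*)\},\tag{10}$$
$$S_{G,D}\ge3\widehat\tau_{G,D}\ \Longrightarrow\ \widehat a_G\ge\min(1,S_{G,D}^{1/D}/2).\tag{11}$$

*Proof.* The probability of $T>n$ is exponentially small. By Theorem 8.1 with $z=7\log n$, all the histogram values in Step 1 are within $1$ of their means, except with probability $Cn^{-6}$. This gives $\sigma\le\widehat\sigma\le2\sigma$.

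For any choice of signs, $D^{-1}\sum_d\pm Z_{j,k}^{D,d}$ is a Poisson integral with variance at most $\sigma^2$ and integrand bounded by $C/\log n$. Apply Theorem 8.1 with $z=20\log n$ to the $2^D$ choices. For each $1\le D\le\log n$ we obtain, except with probability $2n^{-19}$,
$$\frac1D\sum_{d=1}^D|Z_{j,k}^{D,d}-\mu_{j,k}|\le7\sigma s.\tag{12}$$

Now fix a block with $\mu_G^*\le23\sigma s$ and an admissible $D$, and drop these indices. Put
$$W_k=\prod_dZ_{j,k}^{D,d},\qquad H=(46\sigma s)^D,\qquad H_0=(2D\sigma^2)^{D/2}.$$
Admissibility gives $H_0\le H\le H_0|G|^{1/2}$. The factors of $W_k$ are independent, with mean $\mu_{j,k}$ and variance at most $D\sigma^2$. Hence
$$\mathbb EW_k=\mu_{j,k}^D,\qquad \mathbb EW_k^2\le(\mu_{j,k}^2+D\sigma^2)^D\le H\mu_{j,k}^D+H_0^2\le2H^2.$$
By the inequality of arithmetic and geometric means, (12) implies $|W_k|\le H$. The Cauchy–Schwarz inequality then shows that the mean of $W_k'=W_k\mathbf 1_{\{|W_k|\le H\}}$ differs from $\mu_{j,k}^D$ by at most $H_0n^{-8}$.

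The $W'_k$ are independent when $k$ runs over a residue class modulo $2A+1$, since the supports are disjoint. Apply Bernstein's inequality to each class with $z=7\log n$. Except with probability $Cn^{-7}$,
$$|\widehat S-S|\le C\sqrt{\frac{(HS+H_0^2)\log n}{|G|}}+C\frac{H\log n}{|G|}+H_0n^{-8}\le\frac S2+C\frac{H_0\log n}{\sqrt{|G|}}.$$
Let $\Omega$ be the intersection of all the above events. There are $O(n\log n)$ of them, so $P[\Omega]\ge1-n^{-4}$. On $\Omega$, every block with $\mu_G^*\le23\sigma s$ satisfies
$$|\widehat S-S|\le(S+\widehat\tau)/2.\tag{13}$$

Finally, take any block and work on $\Omega$. If $\max_{k\in G}|Z_{j,k}|\ge8\widehat\sigma s$, then $\widehat a_G=1$, and $\mu_G^*\ge\sigma s\ge1$ by (12) with $D=1$. Both assertions hold in this case.

Otherwise $\mu_G^*\le23\sigma s$, so (13) applies. If $\widehat S\ge\widehat\tau$, it gives $\widehat S\le3S\le(2\mu_G^*)^D$, which proves (10). If $S\ge3\widehat\tau$, it gives $\widehat S\ge S/3\ge\widehat\tau$, which proves (11). □

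Call a level *critical* if $N/\log n\le2^j\le N$. There are $O(\log\log n)$ such levels, and their blocks have size $\delta2^j\ge K/\log n$. When $2^j\ge N/\log n$, at most three blocks of level $j$ contribute on $I$, and all their wavelets are supported in $5I$. For these blocks, (3) gives
$$\mu_G^*\le C(N2^{-j})^{\beta+1/2}.\tag{14}$$

**Claim 2.** *Let $x\in I$ and $\ell\ge1$. Suppose that $\min(\mu_{j,k}^2,\lambda_G)\le\ell$ on $\Omega$ whenever $j$ is critical, $k\in G$ and $\psi_{j,k}(x)\ne0$. Then $R_n(\widehat g^{\,\delta},g,x)\le Cv_n(\beta,\ell)$.*

*Proof.* If $|\xi|\le t$, then $\mathrm{ST}_t(\mu+\xi)$ lies between $0$ and $\mu$, and within $2t$ of $\mu$. Since $\mathrm{ST}_t$ is 1-Lipschitz, for every $\xi$,
$$|\mathrm{ST}_t(\mu+\xi)-\mu|\le\min(|\mu|,2t)+(|\xi|-t)_+.$$
Let $\xi=Z_{j,k}-\mu_{j,k}$ and $0\le\lambda\le\log n$. Theorem 8.1 with $z=2\lambda+y$, together with $C\lambda/\log n\le\sigma\sqrt\lambda$, gives
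$$P\big[|\xi|-3\sigma\sqrt\lambda>\sigma\sqrt{2y}+y\big]\le2e^{-2\lambda-y},\qquad y>0.$$
Thus $\mathbb E[(|\xi|-3\sigma\sqrt\lambda)_+^2]\le Ce^{-2\lambda}$. Take $\lambda=\log(1/a_G)$, so that $t_G\ge3\sigma\sqrt\lambda$ on $\Omega$ by (10). Writing $\|\cdot\|_2$ for the norm of $L^2(P)$, we get
$$\|(\mathrm{ST}_{t_G}(Z_{j,k})-\mu_{j,k})\mathbf 1_\Omega\|_2\le C\big\|\min(|\mu_{j,k}|,\sqrt{\lambda_G})\mathbf 1_\Omega\big\|_2+Ca_G.\tag{15}$$

We bound $R_n^{1/2}$ by Minkowski's inequality. Each level contributes at most $2A+1$ terms (15), with weight $C(2^j/n)^{1/2}$. Each of the following contributions is $O((N/n)^{1/2})=O(v_n(\beta,1)^{1/2})$:

- the father wavelets and the event $\Omega^c$, which give $O(n^{-1/2})$;
- the levels $j>J$, which give $O(2^{-J\beta})$ by (3);
- the levels with $N<2^j\le2^J$, by (14);
- the levels with $2^j<N/\log n$, because $\lambda_G\le\log n$;
- the terms $a_G\le1$ at the critical levels.

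What remains is at most
$$C\sum_j(2^j/n)^{1/2}\min\{(N2^{-j})^{\beta+1/2},\sqrt\ell\}\le Cv_n(\beta,\ell)^{1/2},$$
as we see by splitting the sum at $2^j=(n/\ell)^{1/(2\beta+1)}$. □

Put $C_1=8c_\psi(1+L)$ and $q'=q/\log^2n$.

**Claim 3.** *There are constants $c_2>0$ and $C_2\ge1$ with the following property. If $\Lambda\le c_2\log n$ and $\ell=C_2\Lambda$, some $D$ is admissible at all critical levels and satisfies*
$$w+D\log\frac\ell{C_1D}\ge s,\qquad \frac{\log(1/q')}D\le C\Lambda.\tag{16}$$

*Proof.* Critical blocks have size at least $n^{\kappa/2}$, and $y\log(1100/y)\to0$ as $y\to0$. So there is $c_1\in(0,1)$ such that every even $D\in[2,c_1\log n]$ is admissible for them.

• Suppose $w\le2s$. By (4) and (5), $\Lambda\ge c(s+|w|)$. Let $D$ be the smallest even integer not less than $s+|w|$, so that $D\le C\Lambda$. It is admissible if $c_2$ is small. If $C_2$ is large, then $\ell\ge eC_1D$, and the first expression in (16) is at least $w+D\ge s$. The second is at most $2s\le C\Lambda$.

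• Suppose $w>2s$, and put $h=\log(e+w/s)$. Then $w/h\ge s$ and
$$\Lambda\ge1+\frac{uh}{2w}\ge\frac{w+2u}{4w}\ge\frac{\kappa s^2}{4w}.$$
Take an even $D\in[\theta w/h,2\theta w/h]$, where $\theta\le c_1/2$ is a small constant. It is admissible. Since $D\le w$ and $\ell\ge\Lambda$, we have $C_1D/\ell\le C(w/s)^2$, with $C$ independent of $\theta$. Hence $D\log(C_1D/\ell)\le C\theta w\le w/2$ for small $\theta$, which gives the first inequality. For the second,
$$\frac{\log(1/q')}D\le\frac{(u+2\log\log n)h}{\theta w}\le C\Lambda.\qquad\square$$

We can now prove the theorem. Claim 2 with $\ell=\log n$ gives (6). If $\Lambda>c_2\log n$, then (7) follows with $E=\emptyset$. Otherwise take $\ell$ and $D$ from Claim 3.

Consider the critical blocks which contribute on $I$. Call $k\in G$ *large* if $\mu_{j,k}^2>\ell$, and call $G$ *sparse* if it has fewer than $q'|G|$ large indices. Let $E$ be the union of the cells of $I$ contained in $2^{-j}[k-A,k+A]$ for some large index $k$ of a sparse block. Then
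$$|E|\le Cq'|I|\log\log n\le q|I|/\log n,$$
and the corresponding wavelets vanish on $I\setminus E$.

If $G$ is not sparse, then $S_{G,D}\ge q'\ell^{D/2}$. On $\Omega$, by (16),
$$\Big(\frac{S_{G,D}}{\widehat\tau_{G,D}}\Big)^2\ge\frac{e^w}{\log^9n}\Big(\frac\ell{C_1D}\Big)^D\ge\frac{e^s}{\log^9n}\ge9.$$
So (11) yields $\lambda_G\le\log2+\log(1/q')/D\le C\Lambda$. Claim 2 therefore applies at every $x\in I\setminus E$, with $C\Lambda$ in place of $\ell$. This proves (7). □

### 5.2. Proof of Theorem 3.3

It suffices to treat a compact subinterval $O'$ of $O\cap[0,1]$, and to let $n$ run over the powers of two. For large $n$, each dyadic interval $I$ of length $\delta$ which meets $O'$ satisfies $5I\subset O$. Assertion 1 follows from (6).

Let $E_n(q)$ be the union of the exceptional sets of these intervals. It has measure at most $q$, and consists of at most $qN$ cells of length at most $2/N$.

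For $q=N^{-\rho}$ with $0<\rho<1/2$, we have $\Lambda=O(\log\log n)$. The series $\sum_nN^{1-\rho}(2/N)^d$ converges along the powers of two when $d>1-\rho$. Hence $\dim\limsup_nE_n(q)\le1-\rho$. The points where assertion 2 fails belong to this set for every $\rho<1/2$, which proves assertion 2.

For $q=1/\log^2n$, the price $\Lambda$ is bounded and $\sum_n|E_n(q)|<\infty$ along the powers of two. The Borel–Cantelli lemma gives assertion 3. □

## 6. PROOFS OF THE LOWER BOUNDS

### 6.1. Perturbations

Fix $0<\beta_0\le\beta_1$ and $L$. By dilating a symmetric bump, we find a centered, compactly supported $C^\infty$ density $g_*$ which belongs to $\mathcal H(\beta,L/2)$ for all $\beta\in[\beta_0,\beta_1+1]$ and satisfies $g_*\ge2c_0>0$ on $[0,1]$.

Let $\omega$ be a $C^\infty$ function supported in $(0,1)$, equal to $1$ on $[1/4,3/4]$, with $\int\omega=\int x\omega(x)\,dx=0$. Let $\eta\in(0,1)$. For a power of two $M$, a *$\beta$-perturbation of frequency $M$* is a function
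$$\zeta(x)=\sum_{k=0}^{M-1}h_k\,\omega(Mx-k),\qquad |h_k|\le\eta M^{-\beta}.$$
With $p$ as in (2), it satisfies
$$\|\zeta\|_\infty\le C\eta M^{-\beta},\qquad|\zeta^{(p)}(x)-\zeta^{(p)}(y)|\le C\eta M^{p-\beta}\min(1,M|x-y|).\tag{17}$$
We take $\eta$ small enough that the norms $\|\zeta\|_\infty$ of perturbations of distinct frequencies always sum to at most $c_0$, and that $g_*+\zeta\in\mathcal H(\beta,L)$ for every $\beta$-perturbation with $\beta\in[\beta_0,\beta_1+1]$.

If $[\beta_0,\beta_1]$ contains no integer and $\beta\in[\beta_0,\beta_1]$, the sum of the second bound in (17) over all $M$ is at most $C\eta|x-y|^{\beta-p}$. In that case, after decreasing $\eta$, adding to $g_*$ any series of $\beta$-perturbations of distinct frequencies gives an element of $\mathcal H(\beta,L)$. All these densities are centered.

We use the truncated risk $\bar R_n(g,x)=\mathbb E_g[\min\{1,(\tilde g_n-g)^2(x)\}]$, which is at most $R_n(\tilde g,g,x)$. If $g=g'$ outside $[0,1]$, bounding the total variation distance between the samples gives
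$$|\bar R_n(g,x)-\bar R_n(g',x)|\le(n+2)\|g-g'\|_\infty.\tag{18}$$
Finally, $F_M$ denotes the union of the middle halves of the intervals $[k/M,(k+1)/M]$.

### 6.2. The Main Alternative

**Proposition 6.1.** *There are $\theta_0,c,C,n_0$, depending only on $\kappa$ and the quantities fixed in Section 6.1, with the following property. Let $n\ge n_0$ and $\beta\in[\beta_0,\beta_1]$. Assume $H_{\rm win}$ and $1\le\ell\le\theta_0\Lambda_n(K,q)$. Let $M$ be the largest power of two with $\ell M^{2\beta+1}\le\eta^2n$.*

*Let $g_0$ be a density with $g_0\ge c_0$ on $[0,1]$, and let $\nu$ be a probability measure on $I$ with $\nu(F_M)\ge2/5$. For every estimator $\tilde g_n$, there are a perturbation $\zeta$ of frequency $M$ and a Borel set $B\subset I$ for which one of the following holds.*

**(A)** *$\zeta$ is a $\beta'$-perturbation for some $\beta'\in(\beta,\beta+C\ell/\log n]$, $\nu(B)\ge1/10$, and*
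$$\bar R_n(g_0+\zeta,x)\ge c\,e^\ell v_n(\beta',1),\qquad x\in B.$$
*Moreover, $\zeta=0$ if $w\le-s$.*

**(B)** *$\zeta$ is a $\beta$-perturbation, $\nu(B)\ge q$, and*
$$\bar R_n(g_0+\zeta,x)\ge c\,v_n(\beta,\ell),\qquad x\in B.$$
*Moreover, $|B\cap Q|\le40q|Q|+4(\log n)/M$ for every dyadic interval $Q\subset[0,1]$.*

*Proof.* Take $\theta_0\le1/2$. Then $\ell\le\log n$, so $cN/\log n\le M\le N$. Thus $I$ is a union of at most $K$ intervals $I_k=[k/M,(k+1)/M]$. Also $\Lambda\ge2$, which implies $u\ge s$: use $\Lambda\le1+u/s$ if $w\ge0$, and (5) if $w<0$.

In this proof $m=2n$. For a vector $\mu=(\mu_k)$ indexed by these intervals, with $0\le\mu_k\le\sqrt\ell$, let
$$g_\mu=g_0+\sqrt{M/m}\,\sum_k\mu_k\,\omega(M\cdot-k).$$
This adds a $\beta$-perturbation to $g_0$. Let $P_\mu$ be the law of a sample from $g_\mu$ whose size $T$ is Poisson with mean $m$. The restrictions of the sample to the $I_k$ are independent Poisson processes. On $I_k$, let $\mathcal L_y$ be the likelihood ratio of $\mu_k=y$ with respect to $\mu_k=0$. The exponential formula for Poisson processes gives
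$$\mathbb E_0[\mathcal L_y\mathcal L_{y'}]=e^{\iota_kyy'},\qquad \iota_k=M\int_{I_k}\frac{\omega^2(Mx-k)}{g_0(x)}\,dx\le C_3:=1+\frac{1}{c_0}\int\omega^2.\tag{19}$$
Choose $\Theta$ such that
$$2\Theta\ge(2\beta_1+3)(C_3+1),\qquad 3072\,C_3e^{C_3-2\Theta}\le1,\tag{20}$$
and put $a=e^{-\Theta\ell}\le1/4$. For a prior $\pi$, write $\mathcal L_\pi=\int\mathcal L_y\,\pi(dy)$.

**Claim 4.** *If $\theta_0$ is small, there are probability measures $\pi_0$ on $[0,a]$ and $\pi_1$ on $[0,\sqrt\ell]$, with finite supports, such that $\pi_0\{0\}\ge1/2$, $\pi_1\{\sqrt\ell\}=20q$, and*
$$\sum_k\chi_k^2\le1,\qquad\text{where }\chi_k^2=\mathbb E_0\big[(\mathcal L_{\pi_1}-\mathcal L_{\pi_0})^2/\mathcal L_{\pi_0}\big]\text{ on }I_k.$$
*If $w\le-s$, then $\pi_0$ is the Dirac mass $\delta_0$.*

*Proof of Claim 4.* Let $D=0$ if $w\le-s$, and $D=\lfloor u/(2(\Theta+2)\ell)\rfloor$ otherwise. Take the nodes $y_i=ai/D$, $0\le i\le D$, or the single node $y_0=0$ if $D=0$. Let $\alpha_i$ be the values at $\sqrt\ell$ of the Lagrange basis polynomials for these nodes. Then $\delta_{\sqrt\ell}-\sum_i\alpha_i\delta_{y_i}$ annihilates the polynomials of degree at most $D$, and
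$$\sum_i|\alpha_i|\le\sum_i\frac{(D\sqrt\ell/a)^D}{i!\,(D-i)!}\le\Big(\frac{2e\sqrt\ell}a\Big)^D\le e^{(\Theta+2)\ell D}\le q^{-1/2}.$$
Define
$$\pi_0=20q\sum_i\alpha_i^+\delta_{y_i}+\Big(1-20q\sum_i\alpha_i^+\Big)\delta_0,\qquad \pi_1=\pi_0+20q\Big(\delta_{\sqrt\ell}-\sum_i\alpha_i\delta_{y_i}\Big).$$
Since $20\sqrt q\le20e^{-s/2}\le1/2$, these are probability measures with the stated atoms. Their moments of order $l\le D$ agree, and those of order $l>D$ differ by at most $40q(2e\sqrt\ell)^l$. Use $\mathcal L_{\pi_0}\ge1/2$ and expand the exponential in (19). With $C_4=4e^2C_3$, we obtain
$$\sum_k\chi_k^2\le3200\,e^w\sum_{l>D}\frac{(C_4\ell)^l}{l!}.\tag{21}$$

• If $w\le-s$, then $\ell\le2\theta_0|w|$. For small $\theta_0$, (21) is at most $3200e^{w+C_4\ell}\le3200e^{-s/2}\le1$.

• If $w>-s$, put $y=w_+/s$ and $h=\log(e+y)$. From (4), (5) and $\Lambda\ge2$ we get $\Lambda\le Cuh/(s(1+y))$. Since $u\le s^2$, it follows that
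$$D+1\ge\frac{s(1+y)}{C\theta_0h},\qquad \ell\le\frac{C\theta_0sh}{1+y},\qquad \frac\ell{D+1}\le\frac{C\theta_0^2h^2}{(1+y)^2}\le C\theta_0^2e^{-h}.$$
For small $\theta_0$, we thus have $eC_4\ell/(D+1)\le e^{-h}$ and $h(D+1)\ge s+w_+$. As $l!\ge(l/e)^l$, the series in (21) is at most $\sum_{l>D}e^{-hl}\le2e^{-s-w_+}$. So (21) is at most $6400e^{-s}\le1$. □

Let $\mathbb Q$ be the mixture of the $P_\mu$ when the $\mu_k$ are i.i.d. with law $\pi_0$. The next claim lets us pass from this mixture to a single density, even for rare events. Its proof is the tensorization argument for maximal correlation (Witsenhausen [22]).

**Claim 5.** *For every event $\mathcal A$, the variance of $P_\mu[\mathcal A]$ under this prior is at most $4C_3a^2\,\mathbb Q[\mathcal A]$.*

*Proof of Claim 5.* Let $\phi$ be a function of the process on $I_k$, centered under $\mathbb Q$. Then $\mathbb E_y\phi=\mathbb E_0[\phi(\mathcal L_y-\mathcal L_{\pi_0})]$. By the Cauchy–Schwarz inequality, $\mathcal L_{\pi_0}\ge1/2$ and (19),
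$$\int(\mathbb E_y\phi)^2\pi_0(dy)\le2\,\mathbb E_{\mathbb Q}[\phi^2]\int\mathbb E_0[(\mathcal L_y-\mathcal L_{\pi_0})^2]\,\pi_0(dy)\le2(e^{C_3a^2}-1)\,\mathbb E_{\mathbb Q}[\phi^2].$$
Thus the operator $\phi\mapsto(y\mapsto\mathbb E_y\phi)$ fixes constants, and maps centered functions to centered functions with squared norm at most $4C_3a^2\le1$. The tensor product of these operators over $k$ respects the orthogonal decomposition according to which factors are centered. It therefore satisfies the same bound on all centered functions.

Apply this to the conditional probability of $\mathcal A$ given the point process on $I$. That function does not depend on $\mu$, takes values in $[0,1]$, and so has variance at most $\mathbb Q[\mathcal A]$ under $\mathbb Q$. □

We return to the proposition. For $x\in F_M\cap I_k$, we have $g_\mu(x)=g_0(x)+\mu_k\sqrt{M/m}$. Consider the event
$$\mathcal A_x=\Big\{T\ge n,\ \ \tilde g_n(x)-g_0(x)\ge\tfrac12\sqrt{\ell M/m}\Big\},$$
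where $\tilde g_n$ uses the first $n$ observations. Let $\mathbb Q_k$ be the mixture in which $\mu_k=\sqrt\ell$ and the other coordinates are i.i.d. with law $\pi_1$. By the Cauchy–Schwarz inequality, (19) and Claim 4,
$$\mathbb Q_k[\mathcal A_x]^2\le\mathbb Q[\mathcal A_x]\cdot2e^{C_3\ell}\prod_{k'\ne k}(1+\chi_{k'}^2)\le6e^{C_3\ell}\,\mathbb Q[\mathcal A_x].\tag{22}$$
Let $F'$ be the set of $x\in F_M\cap I$ such that $\mathbb Q_k[\mathcal A_x]>1/4$, where $I_k\ni x$. Let $F''$ be the rest of $F_M\cap I$. One of these sets has $\nu$-measure at least $1/5$.

• *Suppose $\nu(F')\ge1/5$.* For $x\in F'$, (22) gives $\mathbb Q[\mathcal A_x]\ge e^{-C_3\ell}/96$. By Claim 5, Chebyshev's inequality and (20), the inequality
$$P_\mu[\mathcal A_x]\ge e^{-C_3\ell}/192$$
has prior probability at least $1/2$. By Fubini's theorem, for some $\mu$ in the support of the prior it holds on a set $B\subset F'$ with $\nu(B)\ge1/10$. As $\mu_k\le a\le\sqrt\ell/4$, we get
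$$\bar R_n(g_\mu,x)\ge ce^{-C_3\ell}M/n,\qquad x\in B.$$
Define $\beta'$ by $M^{\beta'-\beta}=\sqrt\ell/a$. Then $g_\mu-g_0$ is a $\beta'$-perturbation, and $0<\beta'-\beta\le C\ell/\log n\le1$ for small $\theta_0$. Since $a^2M^{2\beta'+1}=\ell M^{2\beta+1}\ge cn$, (20) gives
$$M/n\ge c\,a^{-2/(2\beta'+1)}v_n(\beta',1)\ge c\,e^{(C_3+1)\ell}v_n(\beta',1).$$
This is (A).

• *Suppose $\nu(F'')\ge1/5$.* Draw the $\mu_k$ independently from $\pi_1$, and let
$$B_\mu=\bigcup_{k:\ \mu_k=\sqrt\ell}\{x\in F''\cap I_k:\ P_\mu[\mathcal A_x]\le1/2\}.$$
Markov's inequality, conditionally on $\mu_k=\sqrt\ell$, shows that each $x\in F''$ belongs to $B_\mu$ with probability at least $10q$. Hence $\mathbb E[\nu(B_\mu)]\ge2q$.

A binomial variable $X$ satisfies $P[X\ge2\mathbb EX+z]\le e^{-z}$. So, except with probability $2n^{-3}$, every dyadic $Q\subset[0,1]$ with $|Q|\ge1/M$ contains at most $40qM|Q|+4\log n$ intervals $I_k$ with $\mu_k=\sqrt\ell$. Since $q\ge1/n$, some $\mu$ has this property together with $\nu(B_\mu)\ge q$. Take $B=B_\mu$. The bound on $|B\cap Q|$ follows, and it is trivial for $|Q|<1/M$.

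For $x\in B$, the event $\{T\ge n\}\setminus\mathcal A_x$ has probability at least $1/4$. On it, the error is at least $\frac12\sqrt{\ell M/m}$. Thus $\bar R_n(g_\mu,x)\ge\ell M/(16m)\ge cv_n(\beta,\ell)$, which is (B). □

### 6.3. Proof of Theorem 3.2

Apply Proposition 6.1 with $g_0=g_*$, $\nu$ uniform on $I$, and $\ell=\theta\Lambda$. Since $\Lambda\le2\log n$, we can choose the constant $\theta\le\theta_0$ so that $\beta'\le\beta+\min(\Delta,1)$ in (A). If $\Lambda$ exceeds a large constant, then $\ell\ge1$ and $ce^\ell/10>C^*$, so (A) contradicts (9). Hence (B) holds. □

### 6.4. Proof of Theorem 3.4

We treat both parts together. In case (a), let $\beta_0=\beta_1=\beta$, $\ell_n^*=\log n$ and $\rho\in(1/2,1)$. In case (b), let $[\beta_0,\beta_1]$ be a nondegenerate subinterval of the given interval which contains no integer, $\ell_n^*=\log\log n$ and $\rho\in(0,1/2)$. Fix $0<d<d'<1-\rho$.

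The density is built in steps. Before each step we hold a density $g_0$, equal to $g_*$ plus finitely many perturbations of distinct frequencies. We also hold a closed interval $\mathcal I$ such that these are all $\beta$-perturbations for every $\beta\in\mathcal I$. Initially $g_0=g_*$ and $\mathcal I=[\beta_0,\beta_1]$. In case (b), $\mathcal I$ will remain nondegenerate.

**Claim 6.** *Let $\nu$ be an absolutely continuous probability measure carried by a compact set $\mathcal K\subset[0,1]$. For every sufficiently large $n$, we can add a perturbation $\zeta$, shrink $\mathcal I$, and find a compact set $B\subset\mathcal K$ with $\nu(B)>0$, such that*
$$\bar R_n(g_0+\zeta,x)\ge c_\rho v_n(\beta,\ell_n^*)\qquad\text{for }x\in B,\ \beta\in\mathcal I,\tag{23}$$
$$|B\cap Q|\le82\,\nu(B)|Q|^{d'}\qquad\text{for all dyadic }Q\subset[0,1].\tag{24}$$
*The constant $c_\rho>0$ does not depend on the step. As $n\to\infty$, the frequency of $\zeta$ tends to infinity and $\|\zeta\|_\infty\to0$.*

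*Proof.* Apply Proposition 6.1 at the midpoint $\beta$ of $\mathcal I$, with $\kappa=1/(2\beta_1+1)$, $I=[0,1]$, $q=N^{-\rho}$ and $\ell=\theta\ell_n^*$. By (4), this is allowed for a small $\theta$ which depends on $\rho$ but not on the step. Also $\nu(F_M)\to1/2$, because $\nu$ has a density.

In case (a) we have $w\le-s$. Decrease $\theta$ so that $2\beta'/(2\beta'+1)\le\gamma'$ in (A), for some fixed $\gamma'<\gamma$. Then (A) would give $R_n(\tilde g,g_0,x)\ge cn^{-\gamma'}$ on a set of $\nu$-measure at least $1/10$. But $g_0$ is centered, smooth and compactly supported, so $n^{\gamma'}R_n(\tilde g,g_0,x)\to0$ almost everywhere. Hence (B) holds for all large $n$, and (23) follows.

In case (b) we accept either outcome. Let $\beta''=\beta'$ under (A) and $\beta''=\beta$ under (B). In both cases $\zeta$ is a $\beta''$-perturbation, and the truncated risk on $B$ is at least $cv_n(\beta'',\ell)$. For large $n$, $\beta''$ is interior to $\mathcal I$. Replace $\mathcal I$ by $\mathcal I\cap[\beta''-1/\log n,\beta'']$. On this interval $v_n(\cdot,\ell)\le e^2v_n(\beta'',\ell)$, which gives (23).

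It remains to check (24). Under (A), $|B\cap Q|\le|Q|\le10\nu(B)|Q|^{d'}$. Under (B), the bounds $M\ge cN/\log n$ and $1-d'>\rho$ give, for large $n$,
$$\min\Big\{|Q|,\frac{4\log n}M\Big\}\le|Q|^{d'}\Big(\frac{4\log n}M\Big)^{1-d'}\le q|Q|^{d'}.$$
Hence $|B\cap Q|\le41\nu(B)|Q|^{d'}$. In both cases, replace $B$ by a compact subset of $B\cap\mathcal K$ with at least half its $\nu$-measure. □

We perform infinitely many steps, with increasing sample sizes and frequencies. We choose the sample sizes so large that the perturbations added after any given step change the left side of its inequality (23) by at most half of the right side. This is possible by (18): only finitely many such constraints are present at each step, and the new perturbation can be made to use at most half of each remaining allowance.

Let $g$ be the limiting density, and let $\beta$ belong to all the intervals $\mathcal I$. By Section 6.1, $g\in\mathcal H(\beta,L)$. For the pair $(n,B)$ of each step,
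$$R_n(\tilde g,g,x)\ge\tfrac12c_\rho v_n(\beta,\ell_n^*),\qquad x\in B.\tag{25}$$

We now specify the measures used in the steps. They are chosen so as to produce decreasing compact sets $\mathcal K_i$, and probability measures $\nu_i$ on $\mathcal K_i$ with bounded densities, such that
$$\nu_i(Q)\le|Q|^d\qquad\text{for all dyadic }Q\subset[0,1].\tag{26}$$
Start from Lebesgue measure on $\mathcal K_0=[0,1]$. Suppose that $\nu_i$ has density at most $p_i$. Divide $[0,1]$ into dyadic intervals $Q_0$ of a common length, so small that $82p_i|Q_0|^{d'-d}\le1$. For each $Q_0$ with $\nu_i(Q_0)>0$ in turn, perform one step with $\nu=\nu_i(\cdot\mid Q_0)$ and $\mathcal K=\mathcal K_i\cap Q_0$. This yields a set $B(Q_0)$. Put
$$\mathcal K_{i+1}=\bigcup_{Q_0}B(Q_0),\qquad \nu_{i+1}=\sum_{Q_0}\nu_i(Q_0)\,\nu_i(\cdot\mid B(Q_0)).$$
The new measure has a bounded density and agrees with $\nu_i$ on dyadic intervals of length at least $|Q_0|$. For dyadic $Q\subset Q_0$, (24) gives
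$$\nu_{i+1}(Q)=\frac{\nu_i(Q\cap B(Q_0))}{\nu(B(Q_0))}\le82p_i|Q|^{d'}\le|Q|^d.$$
So (26) is preserved.

A weak limit point of $(\nu_i)$ is carried by $\mathcal K_\infty=\bigcap_i\mathcal K_i$ and gives mass at most $4|U|^d$ to every open interval $U$. A set which carries such a measure has dimension at least $d$, by the mass distribution principle (Falconer [13, Chapter 4]). Every point of $\mathcal K_\infty$ satisfies (25) for infinitely many $n$.

Finally, take a sequence of triples $(\rho,d,d')$, with $d\to1/2$ in case (a) and $d\to1$ in case (b). Claim 6 applies whatever the earlier steps were. We may therefore interleave the corresponding constructions, so that each one receives infinitely many generations. They produce a single pair $(\beta,g)$, for which the set in the theorem has dimension at least $d$ for every $d$ in the sequence. □

## 7. PROOF OF THEOREM 4.1

Given the first half of the sample, the residuals are i.i.d. with density
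$$f^-(z)=\int f\big(z-(b-\widehat b)(x)\big)\,P_X(dx).$$
This is a mixture of translates of $f$, so $f^-\in\mathcal H(\beta,L)$, as noted in [20, Proposition 4.1]. The function $f$ is Hölder of order $\min(\beta,1)$ with constant $CL$. Jensen's inequality therefore gives $\mathbb E\|f^--f\|_\infty^2\le Ce_n$.

Apply Theorem 3.1 conditionally, and let $E^-$ be the exceptional set of $f^-$ constructed in Section 5.1. Let $E$ be the union of the cells which are contained in $E^-$ with probability greater than $1/\log n$. Then
$$|E|\le\log n\cdot\mathbb E|E^-|\le q|I|.$$
A point $x\in I\setminus E$ lies in at most two cells, so $P[x\in E^-]\le2/\log n$. By (6) and (7),
$$\mathbb E[(\widehat f_n^{\,\delta}-f^-)^2(x)]\le Cv_n(\beta,\Lambda)+\frac C{\log n}v_n(\beta,\log n)\le Cv_n(\beta,\Lambda).$$
This proves the first assertion. In the same way, (6) bounds the risk by $Cv_n(\beta,\log n)+Ce_n$ on all of $I$. The argument of Section 5.2 then gives the second assertion.

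For the lower bounds, suppose that $b$ is known. The errors are then observed and are independent of the design. Averaging an estimator over the design gives a density estimator whose risk is no larger at any point. All the densities used in Section 6 are centered, so the proofs of that section apply. □

## 8. APPENDIX: DEVIATION INEQUALITIES

We use Bernstein's inequality in the two following forms; see Birgé and Massart [2] for sums and Reynaud-Bouret [21] for Poisson integrals.

**Theorem 8.1.** *Let $X$ be either a finite sum of independent centered variables bounded in absolute value by $H$, or the integral of a function bounded in absolute value by $H$ against a Poisson process of finite intensity. If $\mathrm{Var}(X)\le v$, then for every $z>0$,*
$$P\big[|X-\mathbb EX|>\sqrt{2vz}+Hz/3\big]\le2e^{-z}.$$
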